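# Lower Bounds for Frank–Wolfe on Strongly Convex Sets from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank–Wolfe (FW) with exact line search or short steps has error $O(1/t^2)$ for smooth, strongly convex objectives on strongly convex sets. Halbey et al. (2026) proved a lower bound of order $\mu D^2/t^2$ from finely tuned starting points, where $\mu$ is the strong convexity constant and $D$ the diameter. They observed that small perturbations can destroy their slow trajectories. We show that slow convergence can be the typical behavior. We construct a smooth, strongly convex body in $\mathbb R^3$ and, for every condition number $L/\mu$ above an absolute constant, an objective on which the error is $\Theta(L^2D^2/(\mu t^2))$ as $t\to\infty$ from **every starting point outside a closed null set**. This matches the upper bound of Garber and Hazan, including its dependence on $L$ and $\mu$. In every dimension $d\ge3$, a non-asymptotic version holds on an open set of starts, even under adversarial step-size errors of fixed relative size.

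## 1 Introduction

We study the Frank–Wolfe algorithm (Frank and Wolfe, 1956; Levitin and Polyak, 1966) for

$$\min_{x\in\mathcal X}f(x),\tag{$\mathcal P$}$$

with $f$ convex and $L$-smooth, and $\mathcal X\subset\mathbb R^d$ compact and convex of diameter $D$. The method accesses $\mathcal X$ only through a linear minimization oracle (LMO). Its error is $O(LD^2/t)$ in general, and $O(1/t^2)$ if both $f$ and $\mathcal X$ are strongly convex (Garber and Hazan, 2015).

Halbey et al. (2026) proved that the second exponent is tight. For each horizon $T$, they construct a start on the Euclidean ball from which the error is $\Omega(\mu D^2/t^2)$ for $t\le T$. These trajectories are delicate: a thousand iterations require about 300 digits of accuracy. From the other starts they test, slow phases are interrupted by sudden drops in the error, called *jumps*, and the observed rate is closer to $t^{-4}$. They therefore propose a smoothed analysis with perturbed starts and step sizes. They also ask about the dependence on the problem parameters and about objectives that are only convex.

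We show that a random start does not improve the rate in general. Our approach is to design the instance so that jumps eventually become impossible.

**Contributions.**

1. We give an instance in $\mathbb R^3$ on which every start outside a closed null set satisfies
$$\liminf_{t\to\infty}t^2\big(f(x_t)-f(x^*)\big)\ge c\,L^2D^2/\mu,$$
with an absolute constant $c>0$ (Theorem 11). The same instance serves both step-size rules, and the bound is optimal up to an absolute factor.
2. For every $d\ge3$, we prove the bound $cD^2\min\{\mu,L^2/(\mu t^2)\}$ for all $t\ge1$, on an open set of starts and under adversarial step-size errors (Theorem 12).
3. We deduce that the worst-case error at time $T$ on our sets is $\Theta(\min\{LD^2/T,\ L^2D^2/(\mu T^2)\})$, including the case $\mu=0$ (Corollary 13).

All three results assume that $L/\mu$ exceeds an absolute constant, which we do not compute.

**Related Works.** The closest result is Theorem 6 of Halbey et al. (2026). Pokutta later obtained the same rate on the ball from one start that serves all horizons, as reported in Pokutta (2026c, Section 1). Both results concern specially chosen starts.

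Halbey, Roux and Pokutta (2026) prove tight lower bounds on $\ell_p$ balls for $p\ge3$ by finding a locally attracting slow curve. Those balls are not strongly convex, and their contraction argument does not cover $p<3$. We borrow their idea of rescaling the transverse coordinate, with the exponent corresponding to $p=2$. The idea of studying predecessors of an FW iterate comes from Halbey et al. (2026). Our limiting iteration is a form of Polyak's step with an underestimated optimal value, for which Orabona and D'Orazio (2025) study cycling and non-convergence.

Grimmer and Liu (2026) and Pokutta (2026b, 2026c) treat general LMO methods, using instances whose dimension grows with the horizon. At fixed curvature and diameter, the optimal rate for such methods is $T^{-4}$ (Pokutta, 2026c). That paper also gives an $\Omega(T^{-2})$ bound for fully corrective FW, on a body that depends on $T$.

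| Result for FW | Dimension | Starting points | Error |
|---|---|---|---|
| Garber and Hazan (2015) | any | all | $O(L^2D^2/(\mu t^2))$ |
| Halbey et al. (2026) | $d\ge2$ | chosen for each horizon | $\Omega(\mu D^2/t^2)$ |
| Pokutta (see 2026c) | $d\ge2$ | one for all horizons | $\Omega(1/t^2)$ |
| **Theorem 11** | $d=3$ | **almost all** | $\Omega(L^2D^2/(\mu t^2))$ |
| **Theorem 12**, inexact steps | $d\ge3$ | an open set | $\Omega(L^2D^2/(\mu t^2))$ |

*Table 1. Rates for large $t$, on sets whose strong convexity radius is of order $D$.*

**Preliminaries.** Norms are Euclidean. A convex body $\mathcal X$ is *strongly convex with radius $\alpha$* and *smooth with radius $\beta$* if
$$B_\beta(x-\beta n)\subset\mathcal X\subset B_\alpha(x-\alpha n)$$
for each boundary point $x$ and each outer unit normal $n$ at $x$.

An FW step from $x$ computes $v\in\arg\min_{\mathcal X}\langle\nabla f(x),\cdot\rangle$ and moves to $x'=x+\gamma(v-x)$. Exact line search (LS) minimizes $f(x')$ over $\gamma\in[0,1]$. The short step (ST) is
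$$\gamma=\min\Big\{1,\frac{\langle\nabla f(x),x-v\rangle}{L\|v-x\|^2}\Big\}.$$
A step $\tilde\gamma\in[0,1]$ is *$\eta$-inexact* if $|\tilde\gamma-\gamma|\le\eta\gamma$, where $\gamma$ is given by the chosen rule. Both exact rules decrease $f$. For $\mu$-strongly convex $f$ and $t\ge1$, they satisfy (Jaggi, 2013; Garber and Hazan, 2015)

$$f(x_t)-f(x^*)=O\Big(\min\Big\{\frac{LD^2}{t},\ \frac{LD^2+L^2\alpha^2/\mu}{t^2}\Big\}\Big).\tag{1}$$

For $a,b\in\mathbb R^2$, we write $a\times b=a_1b_2-a_2b_1$. Primes mark quantities at the next iterate. Proofs are in the appendices, which follow the order of the sections.

## 2 Model Problem Setup

The instance is determined by two functions on the plane.

**Definition 1.** A *profile* is a triple $(\sigma,\Phi,\Lambda)$ with the following properties.

- In polar coordinates, $\sigma(\zeta)=\|\zeta\|s(\theta)$, where $s$ is real-analytic, $s>0$ and $s+s''>0$.
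- $\Phi(z)=\frac12\|z\|^2+W(z)$, where $W$ is a real-analytic Schwartz function with $\nabla W(0)=0$. Moreover, $mI\preceq\nabla^2\Phi\preceq MI$ for some $0<m\le1\le M$.
- $\Lambda\ge2M$.

Constants in $O(\cdot)$ and $\asymp$ depend only on the profile. We will fix one profile for all results, so these constants are absolute.

Put $q=\sigma^2$. This function is positively 2-homogeneous and has positive definite Hessian off the origin. Hence $q$ and its conjugate $q^*$ are smooth and strongly convex, with $\langle\nabla q(\zeta),\zeta\rangle=2q(\zeta)$ and $q^*(\nabla q(\zeta))=q(\zeta)$.

Write $x=(u,w,y)\in\mathbb R^2\times\mathbb R^{d-3}\times\mathbb R$, with $w$ absent when $d=3$. For a parameter $k\ge1$, define

$$\begin{aligned}\mathcal X&=\{x:\ 2q^*(-u)+\|w\|^2+(y-1)^2\le1\},\\ f(x)&=\tfrac12\big(k\|u\|^2+\|w\|^2+y^2\big)+P(x).\end{aligned}\tag{$\mathcal P_k$}$$

Here $P=0$ for $y\le0$, and
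$$P(x)=\frac{\chi(y)\,y^3}{k}\,W\Big(\frac{ku}{y^{3/2}}\Big)\qquad\text{for }y>0,$$
where $\chi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ cutoff equal to $1$ for $y\le3$ and to $0$ for $y\ge4$.

**Lemma 2 (Regularity).** *The set $\mathcal X$ is smooth and strongly convex, and its diameter and both radii are $\asymp1$. There is $k_0$ such that, for $k\ge k_0$, the function $f$ is $\frac12$-strongly convex and $\Lambda k$-smooth. Its minimizer is $x^*=0\in\partial\mathcal X$, with $f(0)=0$ and $f(x)\ge y^2/4$.*

We assume $k\ge k_0$ throughout, enlarging $k_0$ finitely often, and run ST with $L=\Lambda k$. Adding $\frac12(L-1)\min\{y,0\}^2$ to $f$ would make $L$ the least smoothness constant without changing anything on $\mathcal X$.

For $x\in\mathcal X$ with $y>0$, introduce the scaled variables
$$z=\frac{ku}{y^{3/2}},\qquad \omega=\frac{w}{y^{3/2}},\qquad \zeta=\nabla\Phi(z),\qquad g=\nabla q(\zeta).$$
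Then $\|z\|\asymp\|\zeta\|\asymp\|g\|$. The gradient and the LMO answer are

$$\nabla f(x)=\big(y^{3/2}\zeta,\ y^{3/2}\omega,\ yb\big),\qquad v=\Big(-\frac{\sqrt y\,g}{R},\ -\frac{\sqrt y\,\omega}{R},\ \frac{y\,(2q(\zeta)+\|\omega\|^2)}{R(R+b)}\Big),\tag{2}$$

where $b=1+O(y/k)\in[\frac12,2]$ and $R=\big(b^2+y(2q(\zeta)+\|\omega\|^2)\big)^{1/2}$. A step of size $\gamma=\lambda y/k$ gives $y'=(1-\gamma)y+\gamma v_y$ and

$$z'=\Big(\frac y{y'}\Big)^{3/2}\Big((1-\gamma)z-\frac{\lambda g}R\Big),\qquad \omega'=\Big(\frac y{y'}\Big)^{3/2}\Big(1-\gamma-\frac\lambda{kR}\Big)\omega.\tag{3}$$

As $y\to0$, this update approaches a planar map that does not depend on $k$. For $z\ne0$, let
$$\psi_z(\lambda)=q(\zeta)-1-\langle\nabla\Phi(z-\lambda g),g\rangle .$$
We have $\psi_z(0)=-(1+q(\zeta))$ and $m\|g\|^2\le\psi_z'\le M\|g\|^2$. Let $\lambda_{\rm LS}(z)$ be the unique root of $\psi_z$, and let $\lambda_{\rm ST}(z)=(1+q(\zeta))/(\Lambda\|g\|^2)$. For either rule, the *limit map* is

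$$N(z)=z-\lambda(z)g,\qquad\text{where }\ \lambda(z)=\frac{1+q(\zeta)}{\nu\|g\|^2}.\tag{4}$$

Here $\nu=\nu(z)\in[m,M]$ for LS and $\nu=\Lambda$ for ST. Both maps are continuous on $\mathbb R^2\setminus\{0\}$.

**Proposition 3 (Limit dynamics).** *Consider a sequence of feasible points with $0<y\to0$, $\|\omega\|\to0$ and $z\to\bar z\ne0$. The parameters $k$ and $d$ may vary along the sequence. From each point take an $\eta$-inexact step of size $\gamma$, with $\eta\to0$. Then*
$$k\gamma/y\to\lambda(\bar z),\qquad y'/y\to1,\qquad z'\to N(\bar z),$$
*and $f(x')<f(x)$ for all but finitely many terms.*

## 3 Finding Worst-Case Instances

While $z$ stays in a compact set avoiding the origin, the steps have size $O(y/k)$. This forces $y_t=\Omega(k/t)$ and an error of $\Omega(k^2/t^2)$. Jumps arise when $z$ comes close to $0$, where $\lambda(z)$ is unbounded.

For the ball instance of Halbey et al., the limit map on each line through the origin is $z\mapsto z/2-1/z$. Their slow trajectory corresponds to the 2-cycle $\pm\sqrt{2/3}$, which is repelling because the derivative there is $2$. The map is also onto, so the origin has predecessors of every order. We look for a profile in which these chains of predecessors end after at most one step.

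**Definition 4.** A profile is *jump-free* if neither $N_{\rm ST}$ nor $N_{\rm LS}\circ N_{\rm LS}$ takes the value $0$ on its domain.

Let $h=\Phi^*$, so that $z=\nabla h(\zeta)$. Suppose $N_{\rm LS}(N_{\rm LS}(z))=0$, and put $a=\nabla\Phi(N_{\rm LS}(z))$. The two line-search equations say that

$$\sigma(a)=1,\qquad 2\langle\nabla\sigma(\zeta),a\rangle=\sigma(\zeta)-\frac1{\sigma(\zeta)}.\tag{5}$$

The directions of the two steps give

$$\nabla\sigma(a)\times\nabla h(a)=0,\qquad \nabla\sigma(\zeta)\times\big(\nabla h(\zeta)-\nabla h(a)\big)=0.\tag{6}$$

We make (5) and (6) inconsistent by arranging that the last cross product is positive whenever the other three equations hold.

### 3.1 A Polyhedral Prototype

The main difficulty is the region $\sigma(\zeta)\le1$. There we use an explicit example. Let
$$n_1=(1,-1),\quad n_2=(1,5),\quad n_3=(-5,-1),\qquad \sigma_0(\zeta)=\max_i\langle n_i,\zeta\rangle,$$
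and let $h_0=\max\{\ell_0,\ell_1,\ell_2,\ell_3\}$, where
$$\ell_0=0,\quad \ell_1=9\zeta_1-8\zeta_2-4,\quad \ell_2=8\zeta_1+16\zeta_2-\tfrac52,\quad \ell_3=-\zeta_1-\zeta_2-\tfrac1{10}.$$

**Lemma 5.** *Let $\sigma_0(a)=1$, and suppose $n_a\in\partial\sigma_0(a)$ and $\xi\in\partial h_0(a)$ satisfy $n_a\times\xi=0$. Then:*

1. *$a_1+2a_2>0$.*
2. *If $\rho=\sigma_0(\zeta)\in(0,1]$, $n\in\partial\sigma_0(\zeta)$ and $2\langle n,a\rangle=\rho-1/\rho$, then $n\times(\tilde\xi-\xi)>0$ for all $\tilde\xi\in\partial h_0(\zeta)$.*

### 3.2 From the Prototype to a Trapping Region

These strict inequalities survive smoothing. A steep, slightly twisted convex term then handles the region $\sigma>1$, and a perturbation near the origin handles short steps.

**Proposition 6.** *A jump-free profile exists.*

We fix such a profile for the rest of the paper.

**Lemma 7 (Trapping region).** *For either rule there is a bounded open set $U\subset\mathbb R^2$ with $0\notin\overline U$ and $N(\overline U)\subset U$. If $z\ne0$ and $N(z)\ne0$, then all iterates $N^j(z)$ are nonzero and one of them lies in $U$. The sets for the two rules can be chosen to intersect.*

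## 4 Lower Bound

We first transfer the trapping region to FW itself. Define the relatively open set
$$\mathcal T=\{x\in\mathcal X:\ y>0,\ f(x)<\delta,\ z\in U,\ \|\omega\|<\delta\}.$$

**Lemma 8 (Invariance).** *There are absolute constants $\delta,\eta,K>0$ such that every $\eta$-inexact step from $x\in\mathcal T$ satisfies $x'\in\mathcal T$ and $1/y'\le1/y+K/k$.*

Now let $d=3$, and consider the chord $S=\{x\in\mathcal X:u=0\}$. At every nonzero point of $S$, the LMO returns the optimizer. Landing exactly on this chord is the only way to avoid $\mathcal T$.

**Proposition 9 (Capture).** *For $d=3$, every exact trajectory that never meets $S$ enters $\mathcal T$.*

**Proposition 10.** *For $d=3$, the set $E$ of starts whose exact trajectory meets $S$ is closed and has Lebesgue measure zero.*

After scaling, these statements give the main result.

**Theorem 11 (Lower bound from almost every start).** *There are absolute constants $\kappa_0,c>0$ such that the following holds. For every $D>0$ there is a smooth, strongly convex body $\mathcal X\subset\mathbb R^3$ with diameter $D$ and both radii $\Theta(D)$. For all $\mu>0$ and $L\ge\kappa_0\mu$ there is an $L$-smooth, $\mu$-strongly convex $f:\mathbb R^3\to\mathbb R$ and a closed null set $E\subset\mathcal X$ such that, for every $x_0\in\mathcal X\setminus E$, FW with exact line search or short steps satisfies*

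$$\liminf_{t\to\infty}\ t^2\big(f(x_t)-f(x^*)\big)\ \ge\ c\,\frac{L^2D^2}{\mu}.\tag{7}$$

*For each such $x_0$ there is $\eta(x_0)>0$ such that (7) also holds for every $\eta(x_0)$-inexact run.*

By (1), the right side of (7) is optimal up to an absolute factor. A start drawn from any distribution with a density therefore almost surely needs $\Theta(LD/\sqrt{\mu\varepsilon})$ iterations as $\varepsilon\to0$.

For line search, exceptional starts other than $x^*$ cannot be avoided on any smooth, strongly convex set with $x^*\in\partial\mathcal X$ and $\nabla f(x^*)=0$. Let $n$ be the outer unit normal at $x^*$, and choose $x$ with $\nabla f(x)=-\tau n$, $\tau>0$. Then $\mu\|x-x^*\|^2\le-\tau\langle n,x-x^*\rangle$, so for small $\tau$ the point $x$ lies in the inner tangent ball at $x^*$. FW started at $x$ terminates in one step.

Starting inside $\mathcal T$ gives a bound at all times and in higher dimensions.

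**Theorem 12 (Stable non-asymptotic bound).** *There are absolute constants $\kappa_0,c,\eta>0$ such that the following holds. For every $d\ge3$ and $D>0$ there is a smooth, strongly convex body $\mathcal X\subset\mathbb R^d$ with diameter $D$ and both radii $\Theta(D)$. For all $\mu>0$ and $L\ge\kappa_0\mu$ there is an $L$-smooth, $\mu$-strongly convex $f$ and a nonempty open set of starts from which every $\eta$-inexact run of either rule satisfies*
$$f(x_t)-f(x^*)\ge cD^2\min\Big\{\mu,\frac{L^2}{\mu t^2}\Big\}\qquad\text{for all }t\ge1.$$

**Corollary 13.** *Let $\mathcal X$ be as in Theorem 12, let $L>0$, $0\le\mu\le L/\kappa_0$ and $T\ge1$. For either rule, the supremum of $f(x_T)-f(x^*)$ over all starts and all $L$-smooth, $\mu$-strongly convex $f$ is*
$$\Theta\Big(\min\Big\{\frac{LD^2}T,\frac{L^2D^2}{\mu T^2}\Big\}\Big).$$
*In particular, it is $\Theta(LD^2/T)$ for $\mu=0$.*

The objective in the corollary may depend on $T$. For $\mu=0$ this is necessary, since each fixed objective has error $o(1/t)$ on such sets (Pokutta, 2026a).

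## 5 Conclusion and Future Work

On a suitable smooth, strongly convex body in $\mathbb R^3$, the Garber–Hazan bound describes the asymptotic behavior of FW from almost every start. Thus neither random initialization nor sufficiently small step-size perturbations improve the rate over this problem class.

**Future work.** The almost-everywhere statement is proved only for $d=3$, and we make no claim for $d=2$ or for condition numbers close to $1$. Our objective and boundary are $C^{1,1}$, as the standard assumptions require, but need not be $C^2$ at the optimizer. It remains open whether an infinitely differentiable instance can behave in the same way. We have also not treated perturbations of the objective, which can move its minimizer off the boundary.

## Appendix A. Problem Setup

**Proof of Lemma 2.** Write $\mathcal X=\{G\le1\}$, with $G$ the defining function in $(\mathcal P_k)$. It has minimum $0$ and is $m_1$-strongly convex and $M_1$-smooth, with $m_1,M_1\asymp1$. At a boundary point $x$, the vector $n=\nabla G(x)$ therefore has norm $\asymp1$. The two quadratic bounds on $G$ give
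$$B_{\|n\|/M_1}(x-n/M_1)\subset\mathcal X\subset B_{\|n\|/m_1}(x-n/m_1).$$
This proves the claims about $\mathcal X$.

Since $\partial_yz=-3z/(2y)$ and $W$ is Schwartz, for $0<y\le4$ we have

$$\nabla_uP=\chi y^{3/2}\nabla W(z),\qquad \partial_yP=O(y^2/k),\tag{8}$$

as well as $\partial_y\nabla_uP=O(1)$ and $\partial_y^2P=O(1/k)$. In particular, $f$ is $C^1$ across $y=0$. For $y>0$,
$$\nabla^2_{uu}f=k\big((1-\chi)I+\chi\nabla^2\Phi(z)\big)$$
lies between $mkI$ and $MkI$. The mixed block is $O(1)$, the $yy$ entry is $1+O(1/k)$, and the $w$ block is the identity. For large $k$ this gives $\frac12I\preceq\nabla^2f\preceq2MkI$ off the hyperplane $y=0$. Continuity of $\nabla f$ then gives the global bounds. Finally, $f(0)=0$ and $\nabla f(0)=0$. ∎

**Derivation of (2).** The gradient follows from (8). Given a nonzero vector $p=(p_u,p_w,p_y)$, put $r=(2q(p_u)+\|p_w\|^2+p_y^2)^{1/2}$ and
$$v=\big(-\nabla q(p_u)/r,\ -p_w/r,\ 1-p_y/r\big).$$
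Then $G(v)=1$ and $\nabla G(v)=-2p/r$, so $v$ is the LMO answer for $p$. For $p=\nabla f(x)$ we have $r=yR$, which gives (2).

**Proof of Proposition 3.** We have $b,R\to1$ and $v_y/y\to q(\bar\zeta)$, where bars denote values at $\bar z$. Put $x^\lambda=x+(\lambda y/k)(v-x)$. By (3), uniformly for bounded $\lambda\ge0$,
$$y^\lambda/y\to1,\qquad z^\lambda\to\bar z-\lambda\bar g,\qquad\|\omega^\lambda\|\to0.$$
By (2), the three blocks of $v-x$ are $-\sqrt y(\bar g+o(1))$, $o(\sqrt y)$ and $y(q(\bar\zeta)-1+o(1))$. Consequently
$$\langle\nabla f(x^\lambda),v-x\rangle=y^2\big(\psi_{\bar z}(\lambda)+o(1)\big),\qquad \|v-x\|^2=y\big(\|\bar g\|^2+o(1)\big).$$
Taking $\lambda=0$ gives $k\gamma/y\to\lambda_{\rm ST}(\bar z)$ for ST. For LS, the directional derivative increases with $\lambda$, and $\psi_{\bar z}$ changes sign at $\lambda_{\rm LS}(\bar z)$. Hence $k\gamma/y\to\lambda_{\rm LS}(\bar z)$. Vanishing relative errors do not affect these limits, and the claims about $y'$ and $z'$ follow. Finally,
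$$f(x')-f(x)=\frac{y^3}k\Big(\int_0^{\lambda(\bar z)}\psi_{\bar z}(\lambda)\,d\lambda+o(1)\Big).$$
The integral is negative because $0<\lambda(\bar z)\le\lambda_{\rm LS}(\bar z)$. ∎

## Appendix B. Finding Worst-Case Instances

### B.1 The polyhedral prototype

**Proof of Lemma 5.** The set $\{\sigma_0\le1\}$ is the triangle with vertices $A=(1,0)$, $B=(-\frac14,\frac14)$ and $C=(0,-1)$. Its edges $[C,A]$, $[A,B]$, $[B,C]$ have normals $n_1,n_2,n_3$, respectively. The affine pieces take the following values.

| | $0$ | $A$ | $B$ | $C$ |
|---|---|---|---|---|
| $\ell_1$ | $-4$ | $5$ | $-33/4$ | $4$ |
| $\ell_2$ | $-5/2$ | $11/2$ | $-1/2$ | $-37/2$ |
| $\ell_3$ | $-1/10$ | $-11/10$ | $-1/10$ | $9/10$ |

Put $\xi_i=\nabla\ell_i$. The subdifferential of $h_0$ is the convex hull of the gradients of the active pieces. We use three facts.

- **(a)** For $\frac35\le\rho\le1$, only $\ell_1,\ell_2$ can be active on $\rho[C,A]$. Indeed, there $\ell_1\ge8\rho-4>\rho-\frac1{10}\ge\max\{0,\ell_3\}$. At $\rho C$ only $\ell_1$ is active, and at $\rho A$ only $\ell_2$ is active.
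- **(b)** On $[A,B]$, only $\ell_0,\ell_2$ can be active.
- **(c)** For $0<\rho\le1$, the piece $\ell_2$ is inactive on $\rho[B,C]$, and only $\ell_0$ is active at $\rho B$.

Facts (b) and (c) follow from the table. We also have

$$n_1\times\xi_1=1,\quad n_1\times\xi_2=24,\quad n_2\times\xi_2=-24,\quad n_3\times\xi_1=49,\quad n_3\times\xi_3=4.\tag{9}$$

*Location of $a$.* By (a) and (9), the equation $n_a\times\xi=0$ is impossible on $[C,A)$. At $a=A$ we have $\xi=\xi_2$. On the rest of the boundary, (b), (c) and (9) force $\xi=0$. Then $h_0(a)=0$, so
$$a\in I=[B_1,B]\cup[B,B_2],\qquad B_1=\tfrac1{48}(-7,11),\quad B_2=\tfrac1{40}(-9,5).$$
Evaluation at $B_1,B,B_2$ shows that all $a\in I$ satisfy

$$\langle n_1,a\rangle\ge-\tfrac12,\qquad\langle n_2,a\rangle>0,\qquad\langle n_3,a\rangle>0,\qquad a_1+2a_2>0.\tag{10}$$

The last inequality also holds at $A$, which proves part 1. For part 2, note that $\langle n,a\rangle\le0$, and that $\rho<\frac35$ implies $\langle n,a\rangle<-\frac8{15}$.

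*Case $a\in I$, $\xi=0$.* By (10), we have $\rho\ge\frac35$ and $n_1\in\partial\sigma_0(\zeta)$. Thus $\zeta\in\rho[C,A]$. If $\zeta\ne\rho A$, then (a) and (9) give $n\times\tilde\xi>0$. If $\zeta=\rho A$, then $n=(1,\tau)$ with $\tau\le5$, and (10) excludes $\tau\in[2,5]$. Hence $n\times\xi_2=16-8\tau>0$.

*Case $a=A$, $\xi=\xi_2$.* Now $\langle n,A\rangle\le0$ forces $\zeta\in\rho[B,C]$. By (c), it suffices to check those vectors $e_i=\xi_i-\xi_2$ among
$$e_0=(-8,-16),\qquad e_1=(1,-24),\qquad e_3=(-9,-17)$$
whose pieces are active. Their products $n_3\times e_i$ are $72$, $121$ and $76$, which settles the relative interior of the edge. At $\rho B$ only $e_0$ occurs, and $n_2\times e_0=24$ is also positive.

At $\rho C$ we have $n=(\tau,-1)$ with $\tau=\langle n,A\rangle\le0$, so $n\times e_1=1-24\tau>0$. By (a), the other two pieces can be active only if $\rho<\frac35$. Then $\tau<-\frac8{15}$, so $n\times e_0=-16\tau-8>0$ and $n\times e_3=-17\tau-9>0$. ∎

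### B.2 Construction of the profile

**Proof of Proposition 6.** We construct $\sigma$ and $h$, and then pass to $\Phi=h^*$. For the polar angle $\theta$, we will use the identity $p\times\nabla\theta(\zeta)=\langle p,\zeta\rangle/\|\zeta\|^2$.

*Step 1: smoothing.* Write $\sigma_0=\|\zeta\|s_0(\theta)$. Convexity makes $s_0+s_0''$ a nonnegative measure, and its mass is positive. Convolving $s_0$ with Poisson kernels therefore gives functions $\sigma_j\to\sigma_0$ that satisfy the first condition of Definition 1. Let $h_j$ be the sum of $\sigma_j^2/j$ and a mollification of $h_0$ at radius $1/j$. It is strongly convex with Lipschitz gradient. For large $j$, it equals $\sigma_j^2/j$ near the origin.

We use Theorem 24.5 of Rockafellar (1970): if finite convex functions $F_j$ converge pointwise to a finite $F$ and $\zeta_j\to\zeta$, then any sequence of subgradients in $\partial F_j(\zeta_j)$ is bounded, with limit points in $\partial F(\zeta)$.

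For $(\sigma,h)=(\sigma_j,h_j)$, define
$$Z=\{a:\sigma(a)=1,\ \nabla\sigma(a)\times\nabla h(a)=0\},\qquad \Pi=\{(a,\zeta):a\in Z,\ \text{(5) holds}\},$$
$$\Delta(a,\zeta)=\nabla\sigma(\zeta)\times(\nabla h(\zeta)-\nabla h(a)).$$
On $\Pi$, equation (5) bounds $\sigma(\zeta)$ away from zero, uniformly in $j$. It also gives $\sigma(\zeta)\le1+\sqrt2$, since $\langle\nabla\sigma(\zeta),a\rangle\le\sigma(a)=1$. Thus $\Pi$ is compact. For all large $j$,
$$a_1+2a_2>0\ \text{ on }Z,\qquad \Delta>0\ \text{ on }\Pi\cap\{\sigma(\zeta)\le1\},$$
because a limit of counterexamples would contradict Lemma 5. Fix such a $j$, large enough that $s$ is nonconstant. From now on $\sigma$ is fixed.

*Step 2: the region $\sigma>1$.* By compactness, $\Delta>0$ on $\Pi\cap\{\sigma(\zeta)\le1+2\delta_0\}$ for some $\delta_0>0$. On some ray, $\nabla\sigma$ is a positive multiple of $-(1,2)$. Hence there is an open arc $J$ of directions on which $\langle\nabla\sigma,a\rangle<0$ for all $a\in Z$. By (5), if $(a,\zeta)\in\Pi$ and $\sigma(\zeta)\ge1$, the direction of $\zeta$ lies outside $J$.

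Choose a smooth periodic function $\varphi$ with $\varphi'>0$ outside $J$, and put $\tilde\sigma=\sigma e^{\epsilon\varphi(\theta)}$. For small $\epsilon>0$, this function is convex, since $s+s''>0$ is an open condition. It is also below $1+\delta_0$ on $\{\sigma\le1\}$ and above $1+\delta_0$ on $\{\sigma\ge1+2\delta_0\}$. Outside $J$,
$$\nabla\sigma\times\nabla\tilde\sigma=\epsilon\,\varphi'\,\sigma\tilde\sigma/\|\zeta\|^2>0.$$

Let $\vartheta$ be a smooth convex function that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[1,\infty)$. Add $K_1\vartheta(\tilde\sigma-1-\delta_0)$ to $h$. This leaves $h$ unchanged near $\{\sigma\le1\}$, so it preserves $Z$ and $\Pi$. Its contribution to $\Delta$ is nonnegative on $\Pi$, and is at least a fixed positive multiple of $K_1$ where $\sigma(\zeta)\ge1+2\delta_0$. For large $K_1$ we obtain $\Delta>0$ on all of $\Pi$.

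Thus (5) and (6) have no common solution. The pairs satisfying (5) form a compact set independent of $h$. This property therefore persists under all sufficiently small uniform changes of $\nabla h$.

*Step 3: behavior at infinity.* Choose $r$ so that $\{\sigma\le3\}$ lies in the open disc of radius $r$. Let $\iota$ be a smooth convex function with $\iota(\tau)=|\tau|$ for $|\tau|\ge1$. Put $Q=\frac{K_2}2(\|\zeta\|^2-r^2)$ and replace $h$ by
$$\frac{h+Q+\iota(h-Q)}{2K_2}.$$
The old $h$ is nonnegative and grows at most quadratically. For large $K_2$, the new function therefore equals $h/K_2$ on $\{\sigma\le3\}$ and $\frac12(\|\zeta\|^2-r^2)$ outside a compact set. Its Hessian dominates a convex combination of $\nabla^2h/K_2$ and $I$. Scaling does not affect (6), so the conclusion of Step 2 remains valid.

Now $h$ has Lipschitz gradient and is $(1/M_0)$-strongly convex for some $M_0\ge1$. It equals $c_0q$ on a disc $\|\zeta\|\le r_0$, with $c_0,r_0>0$.

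*Step 4: short steps.* The equation $N_{\rm ST}(z)=0$ reads

$$\nabla h(\zeta)=\frac{1+q(\zeta)}{\Lambda\|\nabla q(\zeta)\|^2}\,\nabla q(\zeta),\qquad\zeta\ne0.\tag{11}$$

Consider (11) with any $1/(2M_0)$-strongly convex function minimized at $0$ in place of $h$. Taking the inner product with $\zeta$ gives $\|\zeta\|^2\le K_3(1+\|\zeta\|^2)/\Lambda$, where $K_3$ depends only on $q$ and $M_0$. Fix $\Lambda\ge4M_0$ so large that this forces $\|\zeta\|<r_0$. Also require that the 2-homogeneous function
$$H=c_0\Lambda\|\nabla q\|^2-q$$
is positive off the origin and that the closed curve $\Gamma=\{H=1\}$ lies in $\{\|\zeta\|<r_0\}$. For the current $h$, the solution set of (11) is exactly $\Gamma$.

The function $Y=\nabla q\times\nabla H$ does not vanish identically on $\Gamma$. Otherwise, by homogeneity, $H$ would be constant on $\{\sigma=1\}$. Then $\|\nabla\sigma\|^2=s^2+s'^2$ would be constant, so $s'(s+s'')=0$, contradicting that $s$ is nonconstant.

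Take an open arc of directions on whose closure $Y\ne0$, and a smooth periodic $\varphi_1$ with $\varphi_1'>0$ outside this arc. Let $\hat h$ be smooth, compactly supported in $\{0<\|\zeta\|<r_0\}$, and equal to $\varphi_1(\theta)+K_4(H-1)Y$ near $\Gamma$. On $\Gamma$,
$$\nabla q\times\nabla\hat h=2q\,\varphi_1'/\|\zeta\|^2+K_4Y^2.$$
For large $K_4$, this cross product is positive on $\Gamma$, hence on a neighborhood of $\Gamma$.

By compactness, for small $\epsilon>0$ every solution of (11) for $h+\epsilon\hat h$ lies in that neighborhood. But there
$$\nabla q\times\nabla(h+\epsilon\hat h)=\epsilon\,\nabla q\times\nabla\hat h>0,$$
which contradicts (11). Replace $h$ by $h+\epsilon\hat h$, with $\epsilon$ so small that it is $2/(3M_0)$-strongly convex and (5), (6) remain inconsistent.

*Step 5: analyticity.* The function $W_0=h^*-\frac12(\|z\|^2+r^2)$ is compactly supported and $C^{1,1}$, with $\nabla W_0(0)=0$. Let $W_\epsilon$ be its convolution with a Gaussian of variance $\epsilon$. Put
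$$W(z)=W_\epsilon(z)-\langle\nabla W_\epsilon(0),z\rangle e^{-\|z\|^2},\qquad\Phi=\tfrac12\|z\|^2+W.$$
Then $W$ is real-analytic and Schwartz, with $\nabla W(0)=0$. Convolution preserves Hessian bounds, and the correction tends to zero in $C^2$. For small $\epsilon$ we therefore obtain a profile with $M=2M_0$ and with $m>0$ independent of $\epsilon$.

As $\epsilon\to0$, we have $\nabla\Phi\to\nabla h^*$ uniformly. Strong monotonicity gives uniform convergence of the inverses, $\nabla\Phi^*\to\nabla h$. So (5) and (6) are inconsistent for $\Phi^*$ when $\epsilon$ is small.

Any solutions of (11) for $\Phi^*$ satisfy $\|\zeta\|<r_0$. They also stay away from $0$, where the right side of (11) blows up. A limit of such solutions would solve (11) for $h$, so there are none for small $\epsilon$. The profile is jump-free. ∎

### B.3 The trapping region

**Proof of Lemma 7.** As $z\to0$, equation (4) gives $\lambda\|g\|\ge1/(\Lambda\|g\|)$, so $\|N(z)\|\to\infty$.

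As $\|z\|\to\infty$, we have $\lambda\asymp1$. Since $\nabla W$ is bounded, $\zeta=z+O(1)$ and $N(z)=\zeta-\lambda g+O(1)$. For the same reason,
$$\psi_z(\lambda)=-(1+q)+\lambda\|g\|^2+O(\|g\|),$$
where $q=q(\zeta)$. Thus $\nu\to1$ for LS, and $\nu\ge1-o(1)$ for both rules. For large $z$ it follows that
$$\langle g,\zeta-\lambda g\rangle=2q-\frac{1+q}\nu\ge\frac q2,$$
$$\|\zeta-\lambda g\|^2=\|\zeta\|^2-\lambda\Big(4q-\frac{1+q}\nu\Big)\le\|\zeta\|^2-\lambda q.$$
The first inequality shows that $\|N(z)\|\to\infty$. The second gives $R_0$ such that $\|N(z)\|\le\|z\|-1$ whenever $\|z\|\ge R_0$.

If $N(N(z_j))\to0$, these limits confine first $N(z_j)$ and then $z_j$ to a compact subset of $\mathbb R^2\setminus\{0\}$. A limit point would contradict Definition 4. Hence $\|N\circ N\|>3r$ for some $r\in(0,R_0)$.

Choose $R_1>R_0$ larger than $\max\{\|N(z)\|:r\le\|z\|\le R_0\}$, and set
$$U=\{z:\ r<\|z\|<R_1,\ \|N(z)\|>2r\}.$$
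For $z\in\overline U$ we have $2r\le\|N(z)\|<R_1$ and $\|N^2(z)\|>3r$. Thus $N(z)\in U$.

If $z$ and $N(z)$ are nonzero, then $\|N^j(z)\|>3r$ for all $j\ge2$. The norm drops by at least $1$ per step while it is at least $R_0$, so some iterate lies in $U$.

Finally, a point $z$ of large norm satisfies $\|z\|>r$ and $\|N(z)\|>2r$ for both rules. Taking $R_1>\|z\|$ puts it in both sets. ∎

## Appendix C. Proof of the Lower Bound

### C.1 Invariance

**Proof of Lemma 8.** Let $\lambda_{\max}$ bound $\lambda$ on $\overline U$ for both rules. Take $k_0\ge2\lambda_{\max}$ and $K=4\lambda_{\max}$. Suppose there is a counterexample with $\delta=\eta=1/j$ for every $j$. Along this sequence $y\le2\sqrt{f(x)}\to0$ and $\|\omega\|\to0$, and we may assume $z\to\bar z\in\overline U$.

By Proposition 3 and Lemma 7, eventually $f(x')<f(x)$ and $z'\in U$. Also $y'\ge(1-\gamma)y>0$ and $\gamma\to0$, so eventually
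$$\frac1{y'}\le\frac1y+\frac{2\gamma}y\le\frac1y+\frac Kk.$$
In (3), we have $(y/y')^{3/2}\le1+O(y/k)$. The other factor multiplying $\omega$ eventually lies in $[0,\,1-\lambda(\bar z)/(2k)]$. Hence $\|\omega'\|\le\|\omega\|$ for large $j$. All conclusions then hold, a contradiction. ∎

### C.2 Capture

In this subsection and the next, $d=3$ and the steps are exact. For $x\in\mathcal X\setminus S$, we have $y>0$, $z\ne0$ and $0<v_y=1-b/R<1$. From (2) and the boundary equation $2q^*(-v_u)=v_y(2-v_y)$, we obtain

$$\|v_u\|^2\asymp v_y\asymp\min\{1,\ y\|z\|^2\}.\tag{12}$$

**Lemma 14.** *For $x\in\mathcal X\setminus S$, both rules give $0<\gamma<1$ and $\langle\nabla f(x'),v-x'\rangle\le0$, with equality for LS.*

*Proof.* We have $\langle\nabla f(x),x-v\rangle\ge f(x)>0$, and the short step is at most the line-search step. It therefore suffices to prove $\langle\nabla f(v),v-x\rangle>0$. Since $f-P$ is a quadratic form,
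$$\langle\nabla f(v),v-x\rangle=\langle\nabla f(v),v\rangle-\langle\nabla f(x),v\rangle+\langle\nabla P(x),v\rangle-\langle\nabla P(v),x\rangle.$$
By (2), the first term is at least $mk\|v_u\|^2\asymp kv_y$. The term $-\langle\nabla f(x),v\rangle$ is nonnegative because $0\in\mathcal X$.

By (8), (12) and $\nabla W(0)=0$,
$$\|\nabla_uP(x)\|=O\big(y^{3/2}\min\{1,\|z\|\}\big)=O(\|v_u\|).$$
Also $\partial_yP(x)=O(1)$ and $\|\nabla P(v)\|=O(v_y^{3/2})$. The last two terms are thus $O(v_y)$, uniformly in $k$. The sum is positive once $k_0$ is large. ∎

**Lemma 15.** *Fix $k$, and consider a sequence of points $x\in\mathcal X\setminus S$ tending to $0$.*

1. *If $z'$ is bounded, then $z$ is bounded. For LS, $z$ is then also bounded away from $0$.*
2. *For ST, if $z\to0$, then eventually $\|z'\|\ge2\|z\|$.*

*Proof.* We have $y'>0$ because $\gamma<1$, and $x'\to0$ because $f$ decreases.

Suppose $z'$ is bounded, and put $\tau=v_y/y'$. By (2) and (12),
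$$\frac{\langle\nabla f(x'),v-x'\rangle}{y'^2}=b'(\tau-1)+O(\sqrt\tau)+o(1),$$
where the constants may now depend on the bound for $z'$. Lemma 14 gives $v_y=O(y')$, and $v_y\asymp y'$ for LS. In particular $v_y\to0$, so (12) gives $v_y\asymp y\|z\|^2$ and $\|u\|=O(y\|v_u\|)$. From $\gamma v_u=u'-(1-\gamma)u$ we get

$$\gamma\|v_u\|=O\big(y'^{3/2}+y\|v_u\|\big).\tag{13}$$

Multiplying by $\|v_u\|=O(\sqrt{y'})$ yields $\gamma v_y=O(y'^2+yy')=o(y')$. Thus $y'\le y+o(y')$, and $\|z\|^2\asymp v_y/y=O(1)$.

For LS, $\|v_u\|\asymp\sqrt{y'}$, so (13) gives $\gamma\to0$. Eventually $y'\ge y/2$, and $\|z\|^2\asymp y'/y$ is bounded below. This proves part 1.

For part 2, (12) gives $v_y=o(y)$ and $\|v-x\|^2=o(y)$. Since $\gamma<1$ and $\langle\nabla f(x),x-v\rangle\ge y^2/4$, the short step satisfies
$$\lambda=\frac{k\gamma}y\ge\frac y{4\Lambda\|v-x\|^2}\to\infty.$$
Eventually $y'\le y$, and $R\to1$. By (3), $\|z'\|\ge\lambda\|g\|/R-\|z\|\ge2\|z\|$ for all late terms. ∎

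**Proof of Proposition 9.** Consider a trajectory avoiding $S$. By (1), $x_t\to0$. Since $y_t>0$, we have $y_{t+1}<y_t$ infinitely often. At those times $v_y<y_t$, so (12) bounds $z_t$ for large $t$. Hence some subsequence $z_{t_j}$ is bounded.

We claim that $(z_t)$ has a limit point $\bar z\ne0$ with $N(\bar z)\ne0$.

For LS, apply Lemma 15(1) twice. Both $z_{t_j-1}$ and $z_{t_j-2}$ are bounded and bounded away from $0$. By Proposition 3, any limit point of $z_{t_j-2}$ has the claimed property.

For ST, the map $N$ omits $0$, so any nonzero limit point suffices. Such a point exists unless $0$ is the only finite limit point, so assume $0$ is one. By Lemma 15(2), there is $c_1>0$ such that $\|z_{t+1}\|\ge2\|z_t\|$ whenever $t$ is large and $\|z_t\|\le c_1$. Since $z_t\ne0$, the sequence leaves the disc of radius $c_1$ infinitely often. It also returns infinitely often. Thus $\|z_t\|>c_1\ge\|z_{t+1}\|$ for infinitely many $t$. These $z_t$ are bounded by Lemma 15(1), and so have a nonzero limit point.

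By Lemma 7, $N^n(\bar z)\in U$ for some $n$, and all earlier iterates are nonzero. Apply Proposition 3 $n$ times along a subsequence with $z_t\to\bar z$. It gives $z_{t+n}\in U$ for late terms of that subsequence. Since $f(x_t)\to0$, the trajectory enters $\mathcal T$. ∎

### C.3 The exceptional set

**Proof of Proposition 10.** Let $F$ be the exact FW map, which is continuous on $\mathcal X\setminus S$. A start outside $E$ reaches the relatively open set $\mathcal T$ in finitely many steps without meeting $S$. The same is then true of all nearby starts. Since $\mathcal T$ is invariant and disjoint from $S$, the set $E$ is closed.

The open set $\Omega=\operatorname{Int}(\mathcal X)\setminus S$ is connected, because $S$ is a segment in $\mathbb R^3$. By Lemma 14, $F$ maps $\Omega$ into $\operatorname{Int}(\mathcal X)$ and its step is never clipped at $1$. Hence $F$ is real-analytic on $\Omega$, by (2) and, for LS, the implicit function theorem. We next show that its image has an interior point.

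On every sufficiently small circle about $0$, the limit map satisfies
$$\langle-N(z),g\rangle>0,\qquad\langle g,\zeta\rangle>0,\qquad\langle\zeta,z\rangle>0.$$
Linear homotopies show that $-N$, and hence $N$, has winding number $1$ about $0$ on such a circle. Fix one, and choose $p\in\mathbb R^2$ with $\|p\|>\max\|N\|$ on it. Then choose a smaller circle on which $\min\|N\|>\|p\|$. The winding numbers about $p$ on the two circles are $0$ and $1$. So $N$ has nonzero Brouwer degree at $p$ on the annulus $\mathcal A$ between them.

For small $\epsilon$, the points with coordinates $(z,y/\epsilon)\in\mathcal A\times[1,2]$ lie in $\Omega$, since $q^*(-u)=O(y^3)$ there. By Proposition 3 and compactness, $F$ written in these coordinates converges uniformly to $(z,\tau)\mapsto(N(z),\tau)$ as $\epsilon\to0$. For small $\epsilon$, it therefore has nonzero degree at all points near $(p,\frac32)$. Thus $F(\Omega)$ contains an open set.

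By Sard's theorem, $\det DF$ is not identically zero. By analyticity, its zero set is null. The complement of that zero set is covered by countably many open sets on which $F$ is a diffeomorphism. Preimages of null sets under $F:\Omega\to\mathbb R^3$ are therefore null. Finally, $E$ is contained in the union of $\partial\mathcal X$, the chord $S$, and the iterated preimages of $S$ under this map. So $E$ is null. ∎

### C.4 The main results

**Proof of Theorems 11 and 12.** First consider $(\mathcal P_k)$. If an $\eta$-inexact run has $x_n\in\mathcal T$, then Lemmas 2 and 8 give

$$f(x_t)\ge\frac{y_t^2}4\ge\frac14\Big(\frac1{y_n}+\frac{K(t-n)}k\Big)^{-2}\qquad(t\ge n).\tag{14}$$

For Theorem 11, let $E$ be the union of the two exceptional sets from Proposition 10, one for each rule. For $x_0\notin E$, Proposition 9 and (14) give
$$\liminf_{t\to\infty}t^2f(x_t)\ge\frac{k^2}{4K^2}.$$
Entry into the relatively open set $\mathcal T$ takes finitely many steps. By continuity, it persists for all sufficiently small relative step-size errors, and (14) applies to those runs too.

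For Theorem 12, fix a point $z$ in both sets $U$ from Lemma 7. Consider the point with this $z$, with $w=0$ and with $y=2y_*$. At this point $f=O(y_*^2)$ and $q^*(-u)=O(y_*^3)$, uniformly in $k$ and $d$. For a small absolute $y_*>0$, it therefore lies in $\operatorname{Int}(\mathcal X)$ and in both sets $\mathcal T$. On a neighborhood of it we have $y_0>y_*$. Then (14) with $n=0$ gives
$$f(x_t)\ge c'\min\{1,k^2/t^2\}\qquad(t\ge1)$$
for an absolute $c'>0$.

It remains to scale. Put $\kappa_0=2\Lambda k_0$, $k=L/(2\Lambda\mu)$ and $r=D/\operatorname{diam}(\mathcal X)\asymp D$. The function $2\mu r^2f(x/r)$ is $\mu$-strongly convex and $L$-smooth. The set $r\mathcal X$ has diameter $D$ and does not depend on $L$ or $\mu$. The scaling preserves the step sizes of both rules and multiplies errors by $2\mu r^2$. Since $\mu r^2k^2\asymp L^2D^2/\mu$, both theorems follow. ∎

**Proof of Corollary 13.** The upper bound is (1), since $\alpha=O(D)$. For the lower bound, apply Theorem 12 with $\tilde\mu=\max\{\mu,L/(\kappa_0T)\}\le L/\kappa_0$. The resulting objective is $\mu$-strongly convex, and its error at time $T$ is at least
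$$cD^2\min\Big\{\tilde\mu,\frac{L^2}{\tilde\mu T^2}\Big\}\ge cD^2\min\Big\{\frac L{\kappa_0T},\frac{L^2}{\mu T^2}\Big\}.\qquad∎$$
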